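\documentclass[12pt,authoryear,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{innerassumption}{Assumption}
\newenvironment{assumption}[1]
{\renewcommand\theinnerassumption{#1}\innerassumption}{\endinnerassumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{I_{\{#1\}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ta}{\tilde{\alpha}_n}
\newcommand{\ca}{\alpha_n^{\circ}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\begin{frontmatter}

\title{Power Limits of Marginal Goodness-of-Fit Tests in Simple Linear Regression with a Strong Signal}
\author{Claude}
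\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests that compare the empirical and the fitted marginal distribution of the response are studied for the normal linear model with one covariate, which has a smooth positive density $f$ and sufficiently many moments. The noise-to-signal ratio $s$ may depend on the sample size $n$. A zero--one law with an explicit threshold is derived for the bootstrap test of Kremling and Dikta. Under logistic or $t_5$ errors and for $n^{-1/2}\ll s\ll(\log n/n)^{1/7}$, its power tends to zero, whereas that of Andrews' conditional Kolmogorov test tends to one. A lower bound is then proved for all tests that use only the two marginal empirical distributions and the maximum likelihood estimator, the latter perturbed by a vanishing fraction of its standard error. Along a bounded continuous relative perturbation of the normal density that first changes the $k$-th moment, $k\ge3$, their effective sample size is at most of order $ns^{2k-2}+\int\min\{nf,1/s\}$. For all $s\le1$, this order is attained by a test that is tailored to the perturbation but does not know the regression parameters.
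\end{abstract}

\begin{keyword}
Specification test \sep Parametric bootstrap \sep Detection boundary \sep Broken sample
\end{keyword}

\end{frontmatter}

\section{Introduction}

A regression model can explain almost all of the variance of a response and still have the wrong error distribution, which invalidates its prediction intervals. In this paper, we ask how well such an error can be detected from the marginal distribution of the response.

We consider the following test problem. Let $\{(X_i,Y_i)\}_{i=1}^n$ be i.i.d.\ copies of $(X,Y)$ with
\[
Y=\beta_0+\beta_1X+\sigma\eps,\qquad \vt=(\beta_0,\beta_1,\sigma)\in\R^2\times(0,\infty).
\]
The covariate has distribution function $H$ and density $f$. The error $\eps$ is independent of $X$ and has distribution function $G$, mean zero and variance one. With $\vt$ unknown and $\Phi$ denoting the standard normal distribution function, the hypotheses are
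\[
H_0:G=\Phi\quad\text{vs.}\quad H_1:G\ne\Phi .
\]
In statements about power we take $\beta_1>0$, and we call $s=\sigma/\beta_1$ the noise-to-signal ratio. Tests based on standardized residuals do not depend on $s$.

For general parametric families of conditional distributions, \citet{kd} propose to compare the empirical distribution function (ecdf) of $Y$ with the marginal distribution implied by the fitted model. They justify a parametric bootstrap and prove consistency against fixed alternatives whose marginal distribution the model cannot reproduce. In their simulations, the test is the most powerful of four against logistic and $t_5$ errors, ahead of the conditional Kolmogorov (CK) test of \citet{andrews}. A theoretical power comparison is left open. Their theory keeps $\vt$ fixed, and these simulations use slope one, so the role of $s$ does not become visible.

Apart from the parameter estimate, this test ignores which $Y_i$ belongs to which $X_i$. It is therefore related to the broken sample problem of \citet{dfg}. In \citet{bh} and \citet{jwx}, it is determined when two unpaired samples can be distinguished from independent ones, and \citet{gwx} treat this question for regression with unknown coefficients and small noise. The first two of these papers bound the second moment of the likelihood ratio with respect to independence. This moment diverges as $s\to0$, and it does not compare two strongly dependent laws with each other. In \citet{bss}, a bounded dependence density is estimated from many broken samples. Finally, \citet{dm} obtain minimax rates for shuffled monotone regression under vanishing noise, where the error distribution is known. None of these works allows access to an estimator computed from the paired data.

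For a smooth covariate density, we obtain three results:
\begin{itemize}
\item For $s\to0$ with $s\ge n^{-\gamma}$, $\gamma<1$, we find the exact first-order size of the Kremling--Dikta statistic and of its bootstrap version. Against logistic and $t_5$ errors, the power jumps from one to zero as $s$ falls below an explicit multiple of $(\log n/n)^{1/7}$.
\item We bound the gain from any other functional, weighting or calibration of their process. For bounded perturbations of the normal law, and with a slightly perturbed estimator, the $n$ observations are worth at most a multiple of
\begin{equation}\label{eq:N}
N=N(n,s)=ns^{2k-2}+\int\min\{nf(x),1/s\}\,dx ,
\end{equation}
where $k$ is the order of the first non-normal moment.
\item We construct a test, directed at the given perturbation, that attains this bound up to constants for all $s\le1$.
\end{itemize}
The quantity $N$ is not monotone in $s$. For a normal covariate and $k=4$, its minimum is $n^{1/7}$ up to a logarithmic factor.

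Section~\ref{sec:def} defines the tests, and Sections~\ref{sec:boot} to~\ref{sec:upper} state the three results. They are evaluated for a normal covariate in Section~\ref{sec:ex}. All proofs are collected in the appendix.

\section{Definition of the marginal tests}\label{sec:def}

Let $\hat H_n$ and $\hat F_{Y,n}$ be the ecdfs of the covariates and the responses, and let $\hat\vt_n=(\hat\beta_0,\hat\beta_1,\hat\sigma)$ be the normal maximum likelihood estimator (MLE). The process of \citet{kd} is
\[
\ta(t)=\frac1{\sqrt n}\sum_{i=1}^n\Big(\ind{Y_i\le t}-\Phi\Big(\frac{t-\hat\beta_0-\hat\beta_1X_i}{\hat\sigma}\Big)\Big).
\]
Its bootstrap version $\ta^*$ is obtained by keeping the covariates, drawing responses from the fitted normal model and refitting. With $\|\cdot\|$ the supremum norm and $\P_n^*$ the bootstrap probability, the $p$-value is
\[
\hat p_n=\P_n^*\big(\|\ta^*\|\ge\|\ta\|\big).
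\]
Multiplying the $i$-th summand of $\ta(t)$ by $\ind{X_i\le x}$ gives Andrews' process $\nu_n(t,x)$. The CK test calibrates $\max_j|\nu_n(Y_j,X_j)|$ by the same bootstrap.

Both $\ta$ and the law of $\ta^*$ are functions of $(\hat H_n,\hat F_{Y,n},\hat\vt_n)$. Taken literally, this triple loses no information. It determines $\sum X_iY_i$, and the $n!$ possible pairings give distinct values of this sum with probability one. To exclude decoding the pairing from the digits of the MLE, we put
\[
\tilde\vt_n=\hat\vt_n+\frac{\hat\sigma}{\sqrt n\,\log n}\,\zeta ,
\]
where $\zeta$ is an independent standard normal vector in $\R^3$. This estimator has the same asymptotic linear representation as the MLE. We call any measurable function
\[
\psi=\psi(\hat H_n,\hat F_{Y,n},\tilde\vt_n)\in[0,1]
\]
a \emph{marginal test}, its value being the probability of rejection. This class contains every test based on $\ta$ computed at $\tilde\vt_n$, with weights and critical values that may depend on the whole triple.

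Throughout, $k\ge3$ is a fixed integer, $Z$ is an independent standard normal variable and $\varphi$ is its density.

\begin{assumption}{D1}\label{D1}
The density $f$ is positive and $k$ times continuously differentiable.
\begin{enumerate}
\item[(i)] For some $C$, $|f^{(j)}(x)|\le C(1+|x|)^jf(x)$ for all $x$ and $1\le j\le k$.
\item[(ii)] $\E|X|^{2k-2}<\infty$.
\end{enumerate}
\end{assumption}

Normal and logistic covariates satisfy this for every $k$. The assumption makes $f,\dots,f^{(k)}$ integrable. Hence $f,\dots,f^{(k-1)}$ vanish at infinity, and are bounded and uniformly continuous.

\section{Asymptotic power of the bootstrap test}\label{sec:boot}

We first keep the error distribution fixed and let $\vt$ depend on $n$.

\begin{assumption}{A1}\label{A1}
$G$ is continuous, $\E|\eps|^{\max(k,4)}<\infty$, $\E\eps^j=\E Z^j$ for $j<k$, and $\kappa=\E\eps^k-\E Z^k\ne0$.
\end{assumption}

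The fluctuations of $\ta$ depend on $G$ through
\[
v_G=\int\E\big(\ind{\eps\le w}-\Phi(w)\big)^2dw=\E|\eps-Z|-\pi^{-1/2}.
\]
This is the expected continuous ranked probability score of the forecast $\Phi$; see \citet{gr} for the second expression. In particular, $v_\Phi=\pi^{-1/2}$.

\begin{theorem}\label{thm:01}
Let Assumptions~\ref{D1} and~\ref{A1} hold. Suppose that $s=s_n\to0$, that $s\ge n^{-\gamma}$ for some $\gamma<1$, and that
\[
\lambda_n=\frac{ns^{2k-1}}{2\log(1/s)}\longrightarrow\lambda\in[0,\infty].
\]
Then, with $b_n=\sqrt{2s\log(1/s)}$, it holds in probability that
\[
\frac{\|\ta\|}{b_n}\to\sup_t\Big\{\sqrt{v_Gf(t)}+\frac{\sqrt\lambda}{k!}\,\big|\kappa f^{(k-1)}(t)\big|\Big\},
\qquad
\frac{\|\ta^*\|}{b_n}\to\sqrt{v_\Phi\|f\|},
\]
the first limit being infinite for $\lambda=\infty$. If $v_G>v_\Phi$, then $\hat p_n\to0$ in probability. If $v_G<v_\Phi$, then in probability
\[
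\hat p_n\to\begin{cases}1,&\lambda<\lambda^*,\\0,&\lambda>\lambda^*,\end{cases}
\qquad
\lambda^*=\inf_t\bigg(\frac{k!\,\big(\sqrt{v_\Phi\|f\|}-\sqrt{v_Gf(t)}\big)}{\kappa f^{(k-1)}(t)}\bigg)^2\in(0,\infty).
\]
\end{theorem}

Below the threshold, the misspecified data thus appear to fit better than almost all samples from the model itself. The bootstrap is not the cause: the proof shows that the exact null quantiles of $\|\ta\|/b_n$ also tend to $\sqrt{v_\Phi\|f\|}$.

The condition $v_G<v_\Phi$ holds for a standard class of heavy-tailed errors.

\begin{corollary}\label{cor:mix}
Let Assumption~\ref{D1} hold with $k=4$. Let $\eps=\sqrt\Omega\,Z'$, where $Z'$ is standard normal and $\Omega>0$ is independent of $Z'$ with $\E\Omega=1$ and $0<\Var\Omega<\infty$. Then Assumption~\ref{A1} holds with $k=4$, and $v_G<v_\Phi$. If
\[
ns^2\to\infty\quad\text{and}\quad ns^7/\log n\to0,
\]
then, at every fixed level, the power of the test based on $\|\ta\|$ tends to zero and that of the CK test tends to one.
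\end{corollary}

\section{Lower bound for all marginal tests}\label{sec:lower}

Next, we ask how much can be gained by processing the same ingredients differently. For this, we use a family of error distributions through $\Phi$.

\begin{assumption}{A2}\label{A2}
The error has density $(1+\delta h)\varphi$ with $0\le\delta\le1$, where $h$ is a fixed continuous function such that
\begin{enumerate}
\item[(i)] $|h|\le1/2$,
\item[(ii)] $\E[Z^jh(Z)]=0$ for $0\le j<k$, and $\mu=\E[Z^kh(Z)]\ne0$.
\end{enumerate}
\end{assumption}

We write $\E_{\vt,\delta}$ for the corresponding expectation. With the paired data, the $k$-th moment of the standardized residuals detects $\delta$ of order $n^{-1/2}$, whatever the value of $s$. For marginal tests, $n$ has to be replaced by the quantity $N$ from \eqref{eq:N}.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{D1} and~\ref{A2}, there is a constant $C$, depending only on $k$, $f$ and $h$, such that
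\[
\big|\E_{\vt,\delta}\psi-\E_{\vt,0}\psi\big|\le C\delta\sqrt{N(n,s)}+\frac{C}{\log n}
\]
for all $n\ge3$, all $\vt$ with $0<s\le1$, all $\delta\in[0,1]$ and every marginal test $\psi$.
\end{theorem}

The bound holds even for tests that are designed with knowledge of $\vt$, $f$ and $h$. Since $N$ can be much smaller than $n$, it covers alternatives that are not contiguous to the null hypothesis in the paired sample.

The proof subtracts from the score a $U$-statistic whose expectation against a test function changes sign when two responses are exchanged. Such an exchange leaves both ecdfs unchanged and hardly moves the MLE. This use of antisymmetry is in the spirit of the exchangeable pairs of \citet{stein}. The main task is to choose the kernel so that the remainder of the score has variance $O(N)$.

\section{Sharpness of the lower bound}\label{sec:upper}

Each of the two terms of $N$ is attained by a linear functional of $\ta$. For a trial value $\vt'$, put $U_i=\beta_1'X_i/\sigma'$ and $V_i=(Y_i-\beta_0')/\sigma'$. For a continuously differentiable function $W$, define
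\begin{gather*}
\omega_W(u)=\sup_w e^{-|w|}|W'(u+w)|,\qquad \|W\|_n^2=\sum_{i=1}^n\omega_W(U_i)^2,\\
T(W)=\frac1{\|W\|_n}\sum_{i=1}^n\Big(W(V_i)-\int W(U_i+w)\varphi(w)\,dw\Big),
\end{gather*}
with $0/0=0$. Further, let
\[
\chi(u)=\cos^2(\pi u/2)\ind{|u|\le1},\qquad g=h\varphi,\qquad \ell(u)=\int\chi(u+w)g(w)\,dw .
\]
We use the two functions
\[
W_1(v)=\mu v^k,\qquad W_2(v)=\sum_{m\in\mathbb Z}\frac{L_m}{K_m}\,\chi(v-m),
\]
where $L_m=\sum_i\ell(U_i-m)$ and $K_m=\sum_ie^{-2|U_i-m|}$. The first one compares marginal moments. The second one checks how the random clumps among the covariates reappear, blurred by the errors, among the responses. It is a localized relative of the bilinear and matched-filter statistics of \citet{jwx} and \citet{gwx}.

To choose $\vt'$, we use Le Cam's device of discretizing the estimator. Round $\log\tilde\sigma$ to a multiple of $n^{-1/2}$, which gives $\log\bar\sigma$, and round both coefficients in $\tilde\vt_n$ to multiples of $\bar\sigma n^{-1/2}$. Call the result $\bar\vt_n$. The marginal test $\psi_n$ rejects if $\tilde\sigma>0$ and $\max\{T(W_1),T(W_2)\}>C_1$ at $\vt'=\bar\vt_n$.

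\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{D1} and~\ref{A2} hold and let $0<\alpha<1$. There are constants $C_1$, $C_2$ and $n_0$, depending only on $\alpha$, $k$, $f$ and $h$, such that for $n\ge n_0$
\begin{enumerate}
\item[(i)] $\E_{\vt,0}\psi_n\le\alpha$ for all $\vt$,
\item[(ii)] $\E_{\vt,\delta}\psi_n\ge1-\alpha$ whenever $0<s\le1$ and $C_2N(n,s)^{-1/2}\le\delta\le1$.
\end{enumerate}
\end{theorem}

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the detection boundary of marginal tests in the direction $h$ is of exact order $N^{-1/2}$. We do not determine the best constant.

\section{Examples}\label{sec:ex}

Let $X$ be standard normal. Then
\[
N(n,s)\asymp ns^{2k-2}+\min\Big\{n,\ s^{-1}\sqrt{\log(2+ns)}\Big\}.
\]

\medskip\noindent\textbf{Logistic and Student errors}\medskip

The logistic and $t_5$ distributions are normal scale mixtures \citep{am} with finite fourth moments. Corollary~\ref{cor:mix} therefore applies to DGP(C1) and DGP(C2) of \citet{kd} when their slope is raised to $(n/\log n)^{1/7}\ll\beta_1\ll\sqrt n$. In this range, the ranking observed at slope one is reversed as far as possible. Table~\ref{tab} summarizes the case $k=4$. Its last two columns refer to different alternatives, because logistic and $t_5$ errors do not satisfy Assumption~\ref{A2}.

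\begin{table}[ht]
\centering
\caption{Normal covariate, $k=4$ and $s=n^{-\gamma}$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Range & Order of $N$ & Limiting power of $\|\ta\|$ (logistic, $t_5$)\\
\midrule
$0<\gamma<1/7$ & $n^{1-6\gamma}$ & 1\\
$1/7\le\gamma<1$ & $n^{\gamma}\sqrt{\log n}$ & 0\\
$\gamma\ge1$ & $n$ & not covered\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Bounded perturbations}\medskip

For $\delta=1$, Assumption~\ref{A2} implies Assumption~\ref{A1}, and $v_G-v_\Phi=\int\E|w-Z|\,g(w)\,dw$ is linear in $h$. Unless it vanishes, it is negative for one of $h$ and $-h$. Against that alternative, and for $s=n^{-\gamma}$ with $1/(2k-1)\le\gamma<1$, the power of $\|\ta\|$ tends to zero while that of $\psi_n$ is eventually at least $1-\alpha$. This failure can therefore be repaired within the class of marginal tests.

The loss of sample size cannot be repaired. For every $k$, Assumption~\ref{A2} holds if $h\varphi$ is a small multiple of the $k$-th derivative of a smooth density with compact support. Given $s=n^{-\gamma}$ with any $0<\gamma<1$, choose $k\ge3$ with $(2k-1)\gamma\ge1$. In this fixed direction, no marginal test detects $\delta=o(n^{-\gamma/2}(\log n)^{-1/4})$.

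\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $\vt$ or $\delta$. The estimators $\hat\vt_n$ and $\tilde\vt_n$ are equivariant under $Y\mapsto(Y-\beta_0)/\beta_1$. Except in the proof of Theorem~\ref{thm:upper}, we therefore take $\vt=(0,1,s)$.

The first lemma is an analogue of the law of the logarithm for kernel density estimators of \citet{stute}. That the ecdfs of a sample and of its perturbation of size $s$ differ on the scale $\sqrt{s/n}$ is also used by \citet{dmwx}. Put
\[
\xi_i(t)=\ind{X_i+s\eps_i\le t}-\Phi\Big(\frac{t-X_i}s\Big),\qquad
\ca(t)=\frac1{\sqrt n}\sum_{i=1}^n\big(\xi_i(t)-\E\xi_i(t)\big).
\]

\begin{lemma}\label{lem:sup}
Let Assumption~\ref{D1} hold, $s\to0$ and $s\ge n^{-\gamma}$ with $\gamma<1$. Suppose that either
\begin{enumerate}
\item[(a)] the $X_i$ are i.i.d.\ with law $\bar H_n=H$, and $G$ is continuous, or
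\item[(b)] $G=\Phi$, and the $X_i$ are deterministic with an empirical measure $\bar H_n$ satisfying
\begin{equation}\label{eq:D}
\sup_t\Big|\frac{\bar H_n((t,t+rs])}{rs}-f(t)\Big|\to0\quad\text{for every }r>0 .
\end{equation}
\end{enumerate}
Then, for every bounded continuous function $d$, it holds in probability that
\[
\|\ca/b_n+d\|\to\sup_t\big\{\sqrt{v_Gf(t)}+|d(t)|\big\}.
\]
\end{lemma}

\begin{proof}
Condition \eqref{eq:D} also holds in case (a). The function $e(w)=\E(\ind{\eps\le w}-\Phi(w))^2$ is continuous and at most $C/(1+w^2)$. Since intervals of length $s$ have $\bar H_n$-mass $O(s)$, the set $\{|t-x|\ge Ls\}$ contributes at most $Cs/L$ to $\int e((t-x)/s)\,\bar H_n(dx)$ for $L\ge1$. On its complement, we approximate $e$ by step functions and use \eqref{eq:D}. Moreover, $\E\xi_i(t)$ is $O(s)$ in case (a) and zero in case (b). Uniformly in $t$ and $t'$, this yields
\begin{align}
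\Var\ca(t)&=s\big(v_Gf(t)+o(1)\big),\label{eq:var}\\
|\Cov(\ca(t),\ca(t'))|&\le Cs\big(L^{-1/2}+s\big)\quad\text{if }|t-t'|\ge2Ls.\label{eq:cov}
\end{align}
For \eqref{eq:cov}, note that every $x$ is at distance at least $Ls$ from $t$ or from $t'$, and apply the Cauchy--Schwarz inequality on each of these two sets.

\emph{Upper bound.} The distribution function
\[
\Lambda(t)=\frac12\int(G+\Phi)\Big(\frac{t-x}s\Big)\bar H_n(dx)
\]
is continuous and strictly increasing, and $\Var(\ca(t)-\ca(t'))\le2|\Lambda(t)-\Lambda(t')|$. Let $\mathcal T_j=\Lambda^{-1}(\{0,2^{-j},\dots,1\})\subset\bar\R$, and let $t_j$ be the largest point of $\mathcal T_j$ not exceeding $t$. Choose $j_0$ and $j_1$ with $2^{-j_0}\asymp s/\log(1/s)$ and $2^{-j_1}\asymp1/n$. By Bernstein's inequality and a union bound, with probability tending to one,
\[
\sup_t|\ca(t_j)-\ca(t_{j-1})|\le C\big(\sqrt{j2^{-j}}+j/\sqrt n\big)\quad\text{for all }j_0<j\le j_1 .
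\]
In the same way, each of the two monotone sums that make up $\sum_i\xi_i$ increases by at most $C\log n$ between neighbors in $\mathcal T_{j_1}$. Summing over $j$ gives
\[
\sup_t|\ca(t)-\ca(t_{j_0})|=O_\P\big(\sqrt s+n^{-1/2}\log^2n\big)=o_\P(b_n).
\]
Fix $\eta>0$. As $b_n/\sqrt n=o(s)$, Bernstein's inequality and \eqref{eq:var} show that
\[
\P\Big(|\ca(t)|>b_n\big(\sqrt{v_Gf(t)}+\eta\big)\Big)\le2s^{1+c}
\]
for large $n$ and all $t$, where $c=c(\eta)>0$. The set $\mathcal T_{j_0}$ has $s^{-1-o(1)}$ points, so with probability tending to one none of these events occurs on it. Finally, \eqref{eq:D} implies $\|\Lambda-H\|\to0$, and $f\circ H^{-1}$ is continuous on $[0,1]$. Hence $\sup_t|f(t_{j_0})-f(t)|\to0$, and the upper bound follows.

\emph{Lower bound.} Fix $t$ and consider the points $t+ls\log(1/s)$ for $1\le l\le m=\lfloor s^{-1}\log^{-2}(1/s)\rfloor$. They converge uniformly to $t$. By \eqref{eq:var} and \eqref{eq:cov}, the values of $\ca/\sqrt s$ at these points have variances tending to $v_Gf(t)>0$ and correlations tending to zero, uniformly.

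We use the following case of \citet[Proposition~2.1]{cck}. Suppose that $n$ independent centered vectors in $\R^m$ have coordinates bounded by $B\ge1$, and that the coordinates of their sum, divided by $\sqrt n$, have variances in $[c,C]$. Then the probabilities that this normalized sum and its Gaussian analogue assign to any rectangle differ by $O((B^2\log^7(mn)/n)^{1/6})$.

Here $B^2=O(1/s)$, so this error tends to zero. By Slepian's comparison with equicorrelated variables, the maximum of the Gaussian vector is at least $(1-o_\P(1))\sqrt{2v_Gf(t)\log m}$, and so is the maximum of its negative. Since $\log m\sim\log(1/s)$, choosing the sign of $d(t)$ gives $\|\ca/b_n+d\|\ge\sqrt{v_Gf(t)}+|d(t)|-o_\P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:01}]
Apply Bernstein's inequality to the intervals with endpoints $H^{-1}(l/n)$, $0\le l\le n$. It follows that, with probability tending to one, all intervals $I$ satisfy
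\begin{equation}\label{eq:int}
|\hat H_n(I)-H(I)|\le C\big(\sqrt{H(I)\log n/n}+\log n/n\big).
\end{equation}
On this event, \eqref{eq:D} holds for $\hat H_n$, also when $s$ is replaced by an asymptotically equivalent sequence.

We first remove the effect of estimation. As $\E\eps^4<\infty$, we have $\hat\vt_n-\vt=O_\P(s/\sqrt n)$. For $\vt'$ between $\vt$ and $\hat\vt_n$, put $w_i=(t-\beta_0'-\beta_1'X_i)/\sigma'$. The gradient of $n^{-1}\sum\Phi(w_i)$ with respect to $\vt'$ has norm at most
\begin{equation}\label{eq:grad}
\frac C{\sigma'}\Big(\frac1n\sum_{i=1}^n(1+|X_i|)^2\Big)^{1/2}\Big(\frac1n\sum_{i=1}^n(1+|w_i|)^2\varphi(w_i)^2\Big)^{1/2}.
\end{equation}
By \eqref{eq:int}, the last average is $O_\P(s)$ uniformly in $t$ and $\vt'$. So \eqref{eq:grad} is $O_\P(s^{-1/2})$, and
\[
\big\|\ta-\ca-\sqrt n\,\E\xi_1\big\|=O_\P(\sqrt s)=o_\P(b_n).
\]
Since $H^{(k)}=f^{(k-1)}$ is bounded and uniformly continuous, Taylor's formula and dominated convergence give, uniformly in $t$,
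\[
\E\xi_1(t)=\E\big[H(t-s\eps)-H(t-sZ)\big]=\frac{(-s)^k\kappa}{k!}f^{(k-1)}(t)+o(s^k).
\]
As $\sqrt n\,s^k/b_n=\sqrt{\lambda_n}$, the first limit follows from Lemma~\ref{lem:sup}(a). For $\lambda=\infty$, use $\|\ca\|=O_\P(b_n)$ and $f^{(k-1)}\not\equiv0$. Under $H_0$, the same argument applies with $\E\xi_1=0$ and gives the limit $\sqrt{v_\Phi\|f\|}$.

Given the data, the bootstrap sample follows the model with fixed covariates, normal errors and ratio $\hat s=\hat\sigma/\hat\beta_1$. With probability tending to one, the data satisfy \eqref{eq:int} and $|\hat s/s-1|\le n^{-1/4}$, and the covariates have empirical second moment at most $C$ and empirical variance at least $c$. Along any sequence of such data, \eqref{eq:grad} removes the effect of refitting, and Lemma~\ref{lem:sup}(b) gives the second limit.

Consequently, $\hat p_n\to1$ if the first limit is smaller than the second, and $\hat p_n\to0$ if it is larger. The latter is the case for $v_G>v_\Phi$. For $v_G<v_\Phi$, the function $\sqrt{v_\Phi\|f\|}-\sqrt{v_Gf(t)}$ is bounded away from zero. Thus $0<\lambda^*<\infty$, and the first limit is strictly smaller than the second for $\lambda<\lambda^*$ and strictly larger for $\lambda>\lambda^*$.
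\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
The error is symmetric and has a positive density, and $\kappa=3\Var\Omega>0$. By the strict form of Jensen's inequality,
\[
\E|\eps-Z|=\sqrt{2/\pi}\;\E\sqrt{1+\Omega}<2/\sqrt\pi ,
\]
so $v_G<v_\Phi$. The conditions on $s$ imply $\log(1/s)\asymp\log n$ and $\lambda=0$. Hence $\hat p_n\to1$ by Theorem~\ref{thm:01}.

For the CK test, the bound \eqref{eq:grad} again allows us to replace $\hat\vt_n$ by $\vt$. The resulting process is uniformly $O_\P(1)$ after centering. Indeed, quadrants form a VC class, and the functions $x'\mapsto\Phi((t-x')/s)\ind{x'\le x}$ are mixtures of indicators of half-lines. The maximal inequality for VC classes only requires independent observations. So the bootstrap statistic, whose centering vanishes, is $O_\P(1)$ as well.

With $\Gamma(w)=\int_w^\infty(G-\Phi)$, the centering of the original process is, uniformly in $(t,x)$,
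\[
\sqrt n\,s\int_{(t-x)/s}^\infty f(t-sw)(G-\Phi)(w)\,dw=\sqrt n\,s\Big(f(t)\,\Gamma\Big(\frac{t-x}s\Big)+o(1)\Big).
\]
At $(t,x)=(Y_j,X_j)$, the argument of $\Gamma$ is $\eps_j$. The function $\Gamma$ is continuous and not identically zero. Hence $\max_jf(Y_j)|\Gamma(\eps_j)|\ge c$ with probability tending to one. Since $\sqrt n\,s\to\infty$, the CK statistic diverges.
\end{proof}

For the remaining proofs, we measure distances in units of the noise. Let $f_s(u)=sf(su)$ be the density of $U=X/s$, and put $\bar f_s=\sum_{j=0}^{k-1}|f_s^{(j)}|$ and $\pi_m=f_s(m)$. Assumption~\ref{D1} gives
\begin{equation}\label{eq:der}
|f_s^{(j)}(u)|\le Cs^j(1+s|u|)^jf_s(u).
\end{equation}
The integral in \eqref{eq:N} lies between $c\min\{n,1/s\}$ and $n$. Therefore,
\begin{equation}\label{eq:Nrange}
cn^{1/(2k-1)}\le N\le2n\quad\text{for }0<s\le1 .
\end{equation}

\begin{lemma}\label{lem:cells}
Under Assumption~\ref{D1}, there are $a_0,s_0>0$ with $a_0/s_0^2\ge2$ such that the following holds for $s\le s_0$ and $\cM=\{m\in\mathbb Z:|m|\le a_0/s^2\}$.
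\begin{enumerate}
\item[(i)] If $m\in\cM$ and $|u-m|\le2a_0/s^2$, then $|\log(f_s(u)/\pi_m)|\le|u-m|$ and $\bar f_s(u)\le Cf_s(u)$.
\item[(ii)] $\int e^{-2|u-m|}f_s(u)\,du\le C\pi_m$ for $m\in\cM$.
\item[(iii)] $N\asymp ns^{2k-2}+M$, where $M=\sum_{m\in\cM}\min\{n\pi_m,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $a_0$ and $s_0$, \eqref{eq:der} gives $|f_s'|\le f_s$ and $\bar f_s\le Cf_s$ on $|u|\le3a_0/s^2$, which proves (i). The range not covered by (i) contributes at most $e^{-4a_0/s^2}$ to the integral in (ii), whereas $\pi_m\ge sf(0)e^{-a_0/s^2}$. This proves (ii). The integral in \eqref{eq:N} equals $\int\min\{nf_s,1\}$. By (i), the unit intervals centered at the points of $\cM$ contribute a term of exact order $M$. The rest is at most $n\P(|X|\ge a_0/(2s))\le Cns^{2k-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The observations $\mathbf z_i=(U_i,V_i)=(X_i/s,Y_i/s)$ have the density
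\[
p(u,v)=f_s(u)(\varphi+\delta g)(w),\qquad w=v-u,
\]
which lies between $\frac12f_s(u)\varphi(w)$ and $\frac32f_s(u)\varphi(w)$. Its derivative in $\delta$ is $\dot p=f_s(u)g(w)$. The derivative of the expectation of a bounded statistic is its covariance with the score $S=\sum_i(\dot p/p)(\mathbf z_i)$, and $\E S^2\le Cn$. This proves the theorem if $N\ge c_0n$, for any fixed $c_0>0$. We may thus assume that $n$ is large and that $N\le c_0n$ for a small $c_0$. In particular, $s\le s_0$.

\emph{Step 1: Splitting of the score.} Put $g_0=g$ and $g_{j+1}(w)=\int_{-\infty}^wg_j$. If a function is bounded by $C\varphi$ and has integral zero, then its primitive is bounded by $C\min\{\Phi,1-\Phi\}\le C'\varphi$. By induction and integration by parts,
\[
\int g_j=\frac{(-1)^j}{j!}\int w^jg(w)\,dw=0\quad(j<k),\qquad |g_j|\le C\varphi\quad(j\le k).
\]
The identity $\partial_u\partial_v[f_s^{(j)}(u)g_{j+2}(w)]=f_s^{(j+1)}(u)g_{j+1}(w)-f_s^{(j)}(u)g_j(w)$ telescopes to
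\begin{equation}\label{eq:tele}
\dot p=f_s^{(k-1)}(u)g_{k-1}(w)+\partial_u\partial_v\Psi,\qquad
\Psi=-\sum_{j=0}^{k-2}f_s^{(j)}(u)g_{j+2}(w).
\end{equation}
We have $\iint\Psi=0$, because $\int g_2=0$ and $\int f_s^{(j)}=0$ for $j\ge1$.

Let $\cG=\{m\in\cM:n\pi_m\ge1\}$, so that $|\cG|\le M\le CN$. Let $B$ be the set of points within distance one of $\mathbb Z\setminus\cG$. Then
\begin{equation}\label{eq:bad}
\int_Bf_s\le\int_B\bar f_s\le\int_B\frac{\bar f_s^2}{f_s}\le\frac{CN}n .
\end{equation}
Indeed, the cells around $\cM\setminus\cG$ contribute at most $CM/n$ by Lemma~\ref{lem:cells}(i). On the other cells, $x=su$ satisfies $|x|\ge a_0/(2s)$. There $\bar f_s/f_s\le C(s|x|)^{k-1}$ by \eqref{eq:der}, which gives a contribution of at most $Cs^{2k-2}$. For small $c_0$, \eqref{eq:bad} and Lemma~\ref{lem:cells}(i) imply $\sum_{m\in\cG}\pi_m\asymp1$.

The integer translates of $\chi$ sum to one, and $r_m(u,v)=\chi(u-m)\chi(v-m)$ is a probability density. For $m\in\cG$, define
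\[
\Psi_m=\chi(u-m)\Psi-\theta\pi_mr_m,\qquad q_m=\partial_u\partial_v\Psi_m,\qquad q=\sum_{m\in\cG}q_m,
\]
where the constant $\theta$ is determined by $\sum_{m\in\cG}\iint\Psi_m=0$. Since $\iint\Psi=0$, we have $|\theta|\le C\int_B\bar f_s\le CN/n$. With $I_m(u)=\ind{|u-m|\le1}$, it follows that
\begin{equation}\label{eq:q}
\int q_m\,du=\int q_m\,dv=0,\qquad|q_m|\le C\pi_mI_m(u)\varphi(w),\qquad\iint w^2q=0 .
\end{equation}
The last identity is an integration by parts, as $\partial_u\partial_vw^2=-2$. The remainder $\rho=\dot p-q$ has integral zero, and by \eqref{eq:tele}
\[
|\rho|\le C\varphi(w)\big(|f_s^{(k-1)}|+\bar f_sI_B+|\theta|f_s\big)(u).
\]
Together with \eqref{eq:der} and \eqref{eq:bad}, this shows that
\begin{equation}\label{eq:rho}
\E\Big(S-\sum_{i=1}^n\frac qp(\mathbf z_i)\Big)^2=n\iint\frac{\rho^2}p\le CN .
\end{equation}

\emph{Step 2: An antisymmetric kernel.} For $z=(u,v)$ and $z'=(u',v')$, let
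\begin{align*}
A(z,z')=\sum_{m\in\cG}\big[&q_m(u,v)r_m(u',v')+r_m(u,v)q_m(u',v')\\
&-q_m(u,v')r_m(u',v)-r_m(u,v')q_m(u',v)\big].
\end{align*}
This function is symmetric in $(z,z')$ and changes sign when $v$ and $v'$ are exchanged. By \eqref{eq:q}, the last three terms vanish upon integration over $z'$, so $\int A(z,z')\,dz'=q(z)$. With $w'=v'-u'$, we also have
\begin{equation}\label{eq:A}
|A(z,z')|\le C\sum_{m\in\cG}\pi_mI_m(u)I_m(u')\,\varphi(w)\varphi(w')\,e^{2|w|+2|w'|}.
\end{equation}
For instance, the third term vanishes unless $u$, $u'$ and $v$ are within distance one of $m$. In that case $|w|\le2$ and $\varphi(v'-u)\le\varphi(w')e^{2|w'|}$. The other terms are treated in the same way.

Exchanging $v$ and $v'$ increases $w^2+w'^2$ by $\Delta=2(u-u')(v-v')$, and $|\Delta|\le4(2+|w|+|w'|)$ on the support of $A$. Put $a(z,z')=A(z,z')/(p(z)p(z'))$, and evaluate $a$ and $\Delta$ at $(\mathbf z_1,\mathbf z_2)$. Then $\E[a\,|\,\mathbf z_1]=(q/p)(\mathbf z_1)$. By antisymmetry and \eqref{eq:q},
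\[
\E[a\Delta]=-2\int A\cdot(w^2+w'^2)=-4\iint w^2q=0 .
\]
The supports of the $I_m$ have bounded overlap, and $f_s\asymp\pi_m$ on the $m$-th one. Hence \eqref{eq:A} yields
\begin{equation}\label{eq:a}
\E[a^2(1+\Delta^2)]\le C|\cG|\le CN,\qquad\E[|a|\Delta^2]\le C,\qquad\big|\E[a\Delta\,|\,\mathbf z_1]\big|\le Ce^{3|\eps_1|}.
\end{equation}
For a symmetric centered kernel $b$, let $D[b]=(n-1)^{-1}\sum_{i<j}b(\mathbf z_i,\mathbf z_j)$ and $b_1(z)=\E b(z,\mathbf z_2)$. Hoeffding's decomposition gives $\E(D[b]-\sum_ib_1(\mathbf z_i))^2\le\E b^2$. Applying this to $a$ and $a\Delta$, and using \eqref{eq:rho} and \eqref{eq:a}, we obtain
\begin{equation}\label{eq:SD}
\E(S-D[a])^2\le CN,\qquad\E D[a\Delta]^2\le Cn .
\end{equation}

\emph{Step 3: Tests that see a noisy sum of squares.} Let $R=\sum_i(V_i-U_i)^2$ and $\tau=\sqrt n/\log^2n$, and let $\zeta_0$ be an independent standard normal variable. Consider any test $\psi^\circ(\hat H_n,\hat F_{Y,n},R+\tau\zeta_0)$. Write $\bar\psi(R)$ for its average over $\zeta_0$, suppressing the ecdfs. The first two derivatives in $R$ satisfy $|\bar\psi'|\le C/\tau$ and $|\bar\psi''|\le C/\tau^2$.

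In the integral $\E[\bar\psi(R)a]=\int\bar\psi(R)A(z_1,z_2)\prod_{i\ge3}p(z_i)$, exchange $v_1$ and $v_2$. The ecdfs stay the same, $R$ becomes $R+\Delta$, and $A$ changes sign. Thus, by \eqref{eq:a},
\[
\E[\bar\psi(R)a]=-\tfrac12\E\big[(\bar\psi(R+\Delta)-\bar\psi(R))a\big]=-\tfrac12\E[\bar\psi'(R)a\Delta]+O(\tau^{-2}).
\]
Summing over all pairs gives
\[
\big|\E[\bar\psi D[a]]\big|\le\frac C\tau\,\E\big|D[a\Delta]\big|+\frac{Cn}{\tau^2}\le C\log^4n\le C\sqrt N
\]
by \eqref{eq:SD} and \eqref{eq:Nrange}. Using \eqref{eq:SD} once more, we get $|\E[\bar\psi S]|\le C\sqrt N$ for every $\delta\in[0,1]$. Integration over $\delta$ shows that
\begin{equation}\label{eq:circ}
|\E_{\vt,\delta}\psi^\circ-\E_{\vt,0}\psi^\circ|\le C\delta\sqrt N .
\end{equation}

\emph{Step 4: Reduction to Step 3.} Let $S_{xx}$, $S_{xy}$ and $S_{yy}$ be the empirical variances and covariance, with divisor $n$. Then
\begin{gather*}
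2S_{xy}=S_{xx}+S_{yy}+(\bar Y-\bar X)^2-s^2R/n,\\
\hat\beta_1=S_{xy}/S_{xx},\qquad\hat\beta_0=\bar Y-\hat\beta_1\bar X,\qquad\hat\sigma^2=S_{yy}-S_{xy}^2/S_{xx}.
\end{gather*}
So $\hat\vt_n$ is a function of the ecdfs and $R$. Let $\vt^\circ$ be the value of this function at $R+\tau\zeta_0$, defined arbitrarily if the resulting variance is not positive. By Chebyshev's inequality and a normal tail bound, outside an event of probability $O(1/n)$,
\[
S_{xx}\asymp1,\qquad|\bar X|+|S_{xy}|\le C,\qquad\hat\sigma\asymp s,\qquad|\zeta_0|\le\log n .
\]
In that case $|\vt^\circ-\hat\vt_n|\le Cs\tau|\zeta_0|/n$. Given the data and $\zeta_0$, the normal laws of $\tilde\vt_n$ and of $\vt^\circ+\sigma^\circ\zeta/(\sqrt n\log n)$ are then within total variation distance
\[
C|\zeta_0|\tau\log n/\sqrt n=C|\zeta_0|/\log n .
\]
Given a marginal test $\psi$, replace $\tilde\vt_n$ by the latter vector and average over $\zeta$. This defines a test $\psi^\circ$ as in Step 3 with $|\E_{\vt,\delta}\psi-\E_{\vt,\delta}\psi^\circ|\le C/\log n$ for all $\delta$. The theorem now follows from \eqref{eq:circ}.
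\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here, constants may also depend on $\alpha$. The vector $\sqrt n(\bar\vt_n-\vt)/\sigma$ is bounded in probability, uniformly in $\vt$ and $\delta$. So there is a $C_0$ such that, for large $n$ and with probability at least $1-\alpha/3$,
\begin{equation}\label{eq:good}
\tilde\sigma>0,\qquad|\bar\vt_n-\vt|\le\frac{C_0\sigma}{\sqrt n},\qquad\frac1n\sum_{i=1}^n(1+|X_i|)^{2k-2}\le C_0 .
\end{equation}
The grid points within distance $C_0\sigma/\sqrt n$ of $\vt$ form a deterministic set $\mathcal V$. Its size is bounded by a constant $m_0$.

Fix $\vt'\in\mathcal V$ and condition on covariates that satisfy the last inequality in \eqref{eq:good}. The functions $W_1$ and $W_2$ are then fixed. The coefficients of $W_2$ are bounded, since $|\ell(u)|\le Ce^{-2|u|}$. We have
\[
V_i=U_i+\eta_i+(\sigma/\sigma')\eps_i,\qquad\sum_i\eta_i^2\le C,\qquad|\sigma/\sigma'-1|\le C/\sqrt n,
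\]
with $\eta_i=(\beta_0-\beta_0'+(\beta_1-\beta_1')X_i)/\sigma'$. For $W\in\{W_1,W_2\}$ and large $n$, the definition of $\omega_W$ gives
\begin{align*}
|W(V_i)-W(U_i)|&\le C\omega_W(U_i)e^{3|\eps_i|},\\
|W(V_i)-W(U_i+\eps_i)|&\le C\omega_W(U_i)\big(|\eta_i|+n^{-1/2}\big)e^{3|\eps_i|}.
\end{align*}
By the first inequality, $T(W)$ has conditional variance at most $C$. By the second and the Cauchy--Schwarz inequality, its conditional mean is within $C$ of $\delta J(W)$, where
\[
J(W)=\frac1{\|W\|_n}\sum_{i=1}^n\int W(U_i+w)g(w)\,dw .
\]
Chebyshev's inequality and a union bound now provide a constant $C_1$ such that, with probability at least $1-2\alpha/3$, both \eqref{eq:good} and
\begin{equation}\label{eq:TJ}
|T(W_l)-\delta J(W_l)|\le C_1\quad\text{for }l=1,2\text{ and all }\vt'\in\mathcal V
\end{equation}
hold. For $\delta=0$, this proves (i).

Now let $0<s\le1$ and fix $\vt'\in\mathcal V$. We claim that, for a small $c_1>0$ and large $n$, the event that \eqref{eq:good} holds but $\max_lJ(W_l)<c_1\sqrt N$ has probability at most $\alpha/(3m_0)$. In view of \eqref{eq:TJ}, this gives (ii) with $C_2=3C_1/c_1$.

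For large $n$, the ratio $\sigma'/\beta_1'$ lies in $[s/2,2s]$. Replacing $s$ by it changes $N$ only by a bounded factor, so we denote it by $s$ again. Then $U_i=X_i/s$. We have
\[
\int W_1(U_i+w)g(w)\,dw=\mu^2,\qquad\omega_{W_1}(U_i)\le Cs^{1-k}(1+|X_i|)^{k-1}.
\]
Thus $J(W_1)\ge c\sqrt{ns^{2k-2}}$ under \eqref{eq:good}. By Lemma~\ref{lem:cells}(iii), this proves the claim unless $s\le s_0$ and $M\ge ns^{2k-2}$. In the remaining case, $M\ge cN$, which tends to infinity by \eqref{eq:Nrange}.

Put $Q=\sum_mL_m^2/K_m$. The sum in the definition of $J(W_2)$ equals $Q$. Further,
\[
\omega_{W_2}(u)^2\le C\sum_m(L_m/K_m)^2e^{-2|u-m|},
\]
so $\|W_2\|_n^2\le CQ$ and $J(W_2)\ge c\sqrt Q$. Let $d_m=(1+n\pi_m)^{-1/2}$, and note that $\sum_{m\in\cM}d_m^2n\pi_m\asymp M$. By the Cauchy--Schwarz inequality,
\[
Q\ge\frac{Q_1^2}{Q_2},\qquad Q_1=\sum_{m\in\cM}d_m|L_m|,\qquad Q_2=\sum_{m\in\cM}d_m^2K_m .
\]
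Lemma~\ref{lem:cells}(ii) gives $\E Q_2\le CM$, as well as $\E|\ell(U-m)|^j\le C\pi_m$ for $j=1,2,4$ and $m\in\cM$.

The function $\ell$ is not identically zero, because the Fourier transforms of $\chi$ and $g$ are nonzero entire functions. After decreasing $s_0$ if necessary, Lemma~\ref{lem:cells}(i) and $\pi_m\le s\|f\|$ therefore yield $\Var\ell(U-m)\ge c\pi_m$. For an independent copy $L_m'$ of $L_m$, H\"older's inequality shows that
\[
2\E|L_m|\ge\E|L_m-L_m'|\ge\frac{\big(\E(L_m-L_m')^2\big)^{3/2}}{\big(\E(L_m-L_m')^4\big)^{1/2}}\ge\frac{c(n\pi_m)^{3/2}}{(n\pi_m+n^2\pi_m^2)^{1/2}}=c\,d_mn\pi_m .
\]
Hence $\E Q_1\ge cM$. Since $\sum_m|\ell(u-m)|$ is bounded, the Efron--Stein and Cauchy--Schwarz inequalities give
\[
\Var Q_1\le Cn\,\E\Big(\sum_{m\in\cM}d_m|\ell(U-m)|\Big)^2\le Cn\sum_{m\in\cM}d_m^2\pi_m\le CM .
\]
So $Q_1\ge cM$ outside an event of probability $O(1/M)$. By Markov's inequality, $Q_2\le CM$ outside an event of probability $\alpha/(6m_0)$. Outside these two events, $J(W_2)\ge c\sqrt M\ge c_1\sqrt N$, which proves the claim.
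\end{proof}

\end{document}
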